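# The Dimension-Free Cost of Refining a Rank-Deficient Total Least Squares Solution

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A rank revealing QR factorization of $[A\ B]$ yields an approximation to the minimum norm rank-$k$ total least squares solution $X_{SVD}\in\mathbb R^{n\times d}$ of $AX\approx B$. Fierro and Bunch refine it by inverse iteration on a subspace of dimension $p=n-k+d$. We determine how far this refinement can be improved by methods that know the factors $R_{11}$ and $R_{12}$ and use $R_{22}$ only through products and solves with $R_{22}^TR_{22}$, in exact arithmetic. Suppose $\|R_{22}\|\,\|R_{11}^{-1}\|\le\rho$ and $\|X_{SVD}\|\le1$. If $k$ and $p$ are large enough in terms of $d$ and $s$, then exactly $ds(s-1)$ such matrix-vector operations are necessary and sufficient for a worst-case error $O(\rho^{2s})$ as $\rho\to0$. The lower bound covers adaptive and randomized methods. For fixed $d$ and $\rho\le1/2$, the number needed to reach error $\varepsilon$ in all dimensions is of order $\log^2(1/\varepsilon)$, up to a factor $(\log\log(1/\varepsilon))^2$. Thus no such method converges linearly with bounds that depend only on $\rho$ and $d$.

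## 1. Introduction

When both $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times d}$ contain errors, the total least squares (TLS) method treats $AX\approx B$ by replacing $[A\ B]$ with its nearest matrix of rank $k\le n$. The minimum norm solution of the resulting system is denoted by $X_{SVD}$. A cheaper starting point than the singular value decomposition (SVD) is a factorization

$$[A\ B]\Pi=QR,\qquad R=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\tag{1.1}$$

where $m\ge n+d$, $\Pi$ is a permutation, $R_{11}$ is nonsingular of order $k$, and $R_{22}$ has order $p=n-k+d$. Throughout, $\|\cdot\|$ is the 2-norm. Put

$$H=R^TR=H_0+E,\qquad H_0=[R_{11}\ R_{12}]^T[R_{11}\ R_{12}],\qquad E=\begin{bmatrix}0&0\\0&S\end{bmatrix},\qquad S=R_{22}^TR_{22}.$$

Let $P$ be the orthogonal projector onto the invariant subspace of $H$ for its $p$ smallest eigenvalues, and let $J=\Pi^T[0\ \ I_d]^T$. Then

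$$X_{SVD}=-G_1G_2^{-1},\qquad\text{where}\quad G=\begin{bmatrix}G_1\\G_2\end{bmatrix}=\Pi PJ,\quad G_2\in\mathbb R^{d\times d},\tag{1.2}$$

provided $G_2$ is nonsingular. Replacing $P$ by the projector $P_0$ onto the nullspace of $H_0$ gives the solution $X_{QR}$ of Fierro and Bunch [5]. For $0<\rho\le1/2$, let $\mathcal D(\rho)$ be the class of factorized problems for which $X_{SVD}$ exists and

$$\|R_{22}\|\,\|R_{11}^{-1}\|\le\rho,\qquad \|X_{SVD}\|\le1.$$

Algorithm TLS-QR of [5] improves $X_{QR}$ by applying $H^{-1}$ repeatedly to a basis of the nullspace of $H_0$. We compare it with the following class of methods.

**Definition.** A *refinement method with $T$ calls* is given $\Pi$, $R_{11}$, $R_{12}$ and $\rho$. In each call it chooses $u\in\mathbb R^p$ and asks for either $Su$ or, if $S$ is nonsingular, $S^{-1}u$. After $T$ calls it returns a matrix $X_M\in\mathbb R^{n\times d}$. Its choices may depend measurably on earlier answers and on random numbers. All other computation is exact and free.

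By block elimination, applying $H$ or $H^{-1}$ to a vector takes one call. The class therefore contains the inverse iteration of [5], Krylov methods in $H$ and $H^{-1}$, and iterations preconditioned by any function of $H_0$.

The numerical analysis of TLS goes back to Golub and Van Loan [7], and the refinement in [5] follows Chan and Hansen [2]. Later work showed that a spectral projector can be applied to a vector without computing its range; see Frostig, Musco, Musco and Sidford [6], Allen-Zhu and Li [1], and Jin and Sidford [9]. At a fixed gap these reductions use $O(\log(1/\varepsilon))$ linear systems. Solving each of them iteratively, with a preconditioner built from $H_0$, leads to $O(\log^2(1/\varepsilon))$ calls.

For one linear system of fixed condition number, the optimal number of matrix-vector products is proportional to $\log(1/\varepsilon)$ [4], [11], [13]. A common route to such lower bounds is to hide the matrix by a rotation and then bound the degree of a Krylov polynomial, as in Nemirovsky [11] and Chewi et al. [3]. In our problem a polynomial of degree $s-1$ in $S$ already approximates $P$ to within $O(\rho^{2s})$, so degree alone cannot give a quadratic bound. We know of no earlier lower bound for this problem that is superlinear in $s$.

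Our objective is to show that, when $k$ and $p$ are large, error $O(\rho^{2s})$ on $\mathcal D(\rho)$ costs exactly $ds(s-1)$ calls. Section 2 obtains the upper bound from the classical perturbation series for $P$. The new part is the lower bound. Section 3 proves it for linear schemes by a determinant argument, and Section 4 extends it to all refinement methods. Section 5 draws the consequences and compares the count with that of TLS-QR.

## 2. Refinement without the Subspace

Let $\lambda=1/\|H_0^+\|$ and $\epsilon=\|E\|/\lambda$. The nonzero eigenvalues of $H_0$ are the eigenvalues of $R_{11}R_{11}^T+R_{12}R_{12}^T$, so $\epsilon\le\|R_{22}\|^2\|R_{11}^{-1}\|^2$. Suppose $\epsilon<1/2$. Then the circle $|z|=\lambda/2$ encloses exactly $p$ eigenvalues of $H$, and on it $\|(zI-H_0)^{-1}\|\le2/\lambda$. Write

$$\Phi(z)=z(zI-H_0)^{-1}=P_0-\sum_{a\ge1}z^a(H_0^+)^a,$$

and let $[z^j]$ denote the coefficient of $z^j$. Integrating the Neumann series of $(zI-H)^{-1}$ over the circle gives the expansion in Kato [10, Chapter II]:

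$$P=\sum_{j\ge0}P_j,\qquad P_j=[z^j]\,\Phi(z)(E\Phi(z))^j,\qquad \|P_j\|\le(2\epsilon)^j.\tag{2.1}$$

By (1.2), only $PJ$ is needed. This suggests the following algorithm.

**Algorithm TLS-SERIES.** Computation of an approximation $X_s$ to $X_{SVD}$.

*Step 1.* Form $Y_0(z)=\Phi(z)J$ modulo $z^s$.

*Step 2.* For $j=1,\dots,s-1$, form $Y_j(z)=\Phi(z)EY_{j-1}(z)$ modulo $z^s$ ($ds$ products with $S$ for each $j$).

*Step 3.* Form $\tilde G=\Pi\sum_{j<s}[z^j]Y_j(z)$, partition it as in (1.2), and set $X_s=-\tilde G_1\tilde G_2^{-1}$.

Note that $X_1=X_{QR}$. The remaining work is modest. The coefficients of $\Phi(z)\sum_a z^aC_a$ are $P_0C_a-D_a$, where $D_0=0$ and $D_a=H_0^+(C_{a-1}+D_{a-1})$. Also

$$H_0^+=(I-P_0)\,\mathrm{diag}\big((R_{11}^TR_{11})^{-1},0\big)\,(I-P_0).$$

Given the orthonormal nullspace basis that TLS-QR computes, the algorithm thus takes $O(ds^2(n+d)^2)$ flops.

To relate $G$ to the solution, put $Z_X=[X^T\ \ {-I_d}]^T$. Since $G^TG=G_2$, equation (1.2) gives

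$$G_2^{-1}=Z_X^TZ_X,\qquad G=-Z_X(Z_X^TZ_X)^{-1}\qquad\text{for }X=X_{SVD}.\tag{2.2}$$

**Theorem 1** *Let $\|R_{22}\|\,\|R_{11}^{-1}\|\le\rho\le1/2$, let $X_{SVD}$ exist, and put $\mu=(1+\|X_{SVD}\|^2)^{1/2}$. If $4\mu^2(2\rho^2)^s\le1$, then TLS-SERIES is well defined, uses $ds(s-1)$ products and no solves with $S$, and satisfies*

$$\|X_s-X_{SVD}\|\le4\mu^3(2\rho^2)^s.$$

**Proof:** By (2.1), $\|\tilde G-G\|\le2(2\rho^2)^s\le1/(2\mu^2)$. By (2.2), $\|G_2^{-1}\|=\mu^2$. Hence $\tilde G_2$ is nonsingular and $\|\tilde G_2^{-1}\|\le2\mu^2$. Now take norms in

$$X_s-X_{SVD}=-[I\ \ X_{SVD}]\,(\tilde G-G)\,\tilde G_2^{-1}.\qquad\square$$

## 3. A Lower Bound for Linear Schemes

Fix $d\ge1$, $T\ge0$ and $0<\rho\le1/2$. In this section and the next, $s\ge1$ is the integer with $ds(s-1)\le T<ds(s+1)$, and

$$q=ds(s+1),\quad \alpha=\frac{T+q}{2ds},\quad \beta=2000q^2,\quad \delta=\rho^{2\alpha}\beta^{-22\alpha},\quad L=\lceil13(s+1)\log_2\beta\rceil.$$

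Here $\delta$ is the error level to be excluded, and $L$ is the point at which we truncate (2.1). We have

$$s\le\alpha<s+1,\qquad L\le200q,\qquad \rho^{2L}\le\delta/\beta^2.\tag{3.1}$$

The second statement follows from $\log_2\beta<11+2\log_2q$ and $\max(s+1,\log_2q)\le\sqrt{2q}\le q$. The third follows from $L-\alpha\ge12\alpha\log_2\beta$.

### 3.1 A Family of TLS Problems

Let $K$ and $S$ be symmetric positive definite of order $p>d$, with $\|K\|\le1$ and $\|S\|\le\rho^2/4$. Let $F=[0\ \ I_d]^T\in\mathbb R^{p\times d}$. Take $k=p$, $\Pi=I$ and $[A\ B]=R$, where

$$R_{11}^TR_{11}=\tfrac45K^{-1},\qquad R_{12}=\tfrac12R_{11},\qquad R_{22}^TR_{22}=S.\tag{3.2}$$

Then $H_0=\frac15\begin{bmatrix}4&2\\2&1\end{bmatrix}\otimes K^{-1}$, and the first factor is a projector. Hence $\epsilon\le\rho^2/4$, and the trailing $p\times p$ block of $\Phi(z)$ is $\sum_{a\ge0}\gamma_aK^az^a$, with $\gamma_0=4/5$ and $\gamma_a=-1/5$ for $a\ge1$.

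By (2.1), $\|P-P_0\|\le1/7$, so the eigenvalues of $G_2$ are at least $4/5-1/7>1/2$. By (2.2), $\|X_{SVD}\|<1$, and the problem belongs to $\mathcal D(\rho)$. Again by (2.1), the last $p$ rows of $G$ are within $\rho^{2L}$ of $\Psi(K,S)F$, where

$$\Psi(K,S)=\sum_{j=0}^{L}\ \sum_{a_0+\dots+a_j=j}\gamma_{a_0}\cdots\gamma_{a_j}\,K^{a_j}SK^{a_{j-1}}\cdots SK^{a_0}.\tag{3.3}$$

For any $X$, the matrix $-Z_X(Z_X^TZ_X)^{-1}$ consists of the last $d$ columns of the orthogonal projector onto the range of $Z_X$. Since $Z_X$ has no singular value below 1, two such projectors differ in norm by at most $\|X-X'\|$. Thus, if $\Xi_M$ denotes the last $p$ rows of this matrix for $X=X_M$,

$$\|\Xi_M-\Psi(K,S)F\|\le\|X_M-X_{SVD}\|+\rho^{2L}.\tag{3.4}$$

It suffices to show that $\Psi(K,S)F$ is hard to approximate.

### 3.2 The Determinant Argument

Let $\Gamma_\tau\subset(0,1)$ be the set of zeros of $\mathsf T_\tau(2x-1)$, where $\mathsf T_\tau$ is the Chebyshev polynomial of degree $\tau$. For a function $\phi$ on $\Gamma_\tau$, let $[x^a]\phi$ be the coefficient of $x^a$ in its interpolating polynomial of degree less than $\tau$.

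By discrete orthogonality, this polynomial is $\sum_{l<\tau}c_l\mathsf T_l(2x-1)$ with $|c_l|\le2\max|\phi|$. Since $|\mathsf T_l^{(a)}(-1)|\le\tau^{2a}$ for $l<\tau$, it follows that

$$|[x^a]\phi|\le\beta^{2a+1}\max|\phi|\qquad\text{whenever }\tau\le\beta/2.\tag{3.5}$$

Put $\Gamma=\Gamma_{L+1}$. A *linear scheme with $T$ calls* acts on a triple $(K,S,F)$, where $K$ is symmetric with spectrum in $\Gamma$, $S$ is nonsingular, and $F=[f_1\cdots f_d]$ is arbitrary. It computes

$$u_l=\sum_{c=1}^d\phi_{lc}(K)f_c+\sum_{l'<l}\psi_{ll'}(K)y_{l'},\qquad y_l=S^{\pm1}u_l\qquad(l=1,\dots,T).\tag{3.6}$$

It returns a matrix $\Xi$ with $d$ columns, each a combination of the same kind of the $f_c$ and all the $y_l$. The signs and the real coefficient functions specify the scheme, and there is no bound on their size. For example, Steps 1 and 2 of TLS-SERIES, with $\sum_a\gamma_aK^az^a$, $S$, $F$ in place of $\Phi$, $E$, $J$, give a scheme that computes $\Psi(K,S)F$ with $dL(L+1)$ products.

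The next theorem provides one triple that defeats every scheme, including schemes chosen with full knowledge of that triple.

**Theorem 2** *There is a triple $(K_*,S_*,F_*)$, of order independent of $\rho$, with the following properties. The matrix $K_*$ is diagonal with spectrum $\Gamma$, $S_*$ is symmetric positive definite, $\|S_*\|\le\rho^2/4$, and $F_*^TF_*=I_d$. On this triple, the output of every linear scheme with $T$ calls satisfies*

$$\|\Xi-\Psi(K_*,S_*)F_*\|>\delta.$$

The proof represents the scheme by products of $T\times T$ matrices, as in realization theory [8] and noncommutative complexity [12]. These matrices are nilpotent, because each call uses only earlier calls. On the other hand, accuracy forces the powers of one of them to imitate the identity of order $2ds$. A determinant measures the conflict.

**Proof:** *Construction.* Put $\eta=\rho^2/16$ and $j_0=\max(T,L)$. A *path of length $j$* is the pair of matrices

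$$K=\mathrm{diag}(\nu_0,\dots,\nu_j),\qquad S=\eta(I+\omega N)D(I+\omega N)^T,$$

where $D=\mathrm{diag}(\xi_0,\dots,\xi_j)$ and $N$ is the lower shift on the basis $e_0,\dots,e_j$. The parameters are $\nu_i,\xi_i\in\Gamma$ and $\omega\in\Gamma_{\beta/2}$. Then $S$ is positive definite and $\|S\|\le4\eta$.

Let $(K_1,S_1)$ be the direct sum of all paths with $1\le j\le j_0$. Consider the vector equal to $\beta^{-j-2}e_0$ on each path of length $j$. There are at most $(\beta/2)^{2j+3}$ such paths, so its norm is less than 1. Let $f$ be its normalization, and set

$$K_*=I_d\otimes K_1,\qquad S_*=I_d\otimes S_1,\qquad F_*=I_d\otimes f.$$

Suppose that some scheme has error at most $\delta$. For a path of length $j$, let $\Lambda$ be the $d\times d$ matrix whose $(c,c')$ entry is the last component of output $c$ when $f_{c'}=e_0$ and the other inputs vanish. Schemes and $\Psi$ respect direct sums. Therefore, on every path,

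$$\big|\Lambda-(e_j^T\Psi(K,S)e_0)I_d\big|\le\delta\beta^{j+2},\tag{3.7}$$

where $|\cdot|$ denotes the largest modulus of an entry.

*A product formula for the scheme.* Both $S$ and $S^{-1}$ are polynomials in $\omega$ of degree at most $2j$. So $\Lambda$ is a polynomial in $\omega$ of degree at most $2j_0T<\beta/2$, and interpolation in $\omega$ is exact. With $\Omega=\mathrm{diag}(1,\omega,\dots,\omega^j)$,

$$\Omega^{-1}K\Omega=K,\qquad \Omega^{-1}S\Omega=\eta(I+N)D(I+\omega^2N^T).$$

It follows that $[\omega^j]\Lambda$ is the matrix obtained in place of $\Lambda$ when $S$ is replaced by $S_0=\eta(I+N)D$.

Run the scheme with $S_0$, and write $u_l(i)$ and $y_l(i)$ for the components of its vectors. With auxiliary numbers $x_l(i)$ and $x_l(-1)=0$, call $l$ is described by

$$\begin{aligned}
&\text{product:}&x_l(i)&=\eta\xi_iu_l(i),&y_l(i)&=x_l(i)+x_l(i-1);\\
&\text{solve:}&x_l(i)&=u_l(i)-x_l(i-1),&y_l(i)&=x_l(i)/(\eta\xi_i).
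\end{aligned}$$

For $i\ge1$ we have $u_l(i)=\sum_{l'<l}\psi_{ll'}(\nu_i)y_{l'}(i)$. By induction on $l$, the vectors $x(i)\in\mathbb R^T$ obey

$$x(i)=\mathcal A(\nu_i,\xi_i)\,x(i-1)\qquad(i\ge1),$$

where the matrix function $\mathcal A$ depends only on the scheme. It is lower triangular, and its diagonal is constant: $0$ for a product and $-1$ for a solve.

Similarly, $x(0)$ is obtained from the inputs by a $T\times d$ matrix $\mathcal B(\nu_0,\xi_0)$. The last components of the outputs are obtained from $x(j-1)$ by a $d\times T$ matrix $\mathcal C(\nu_j,\xi_j)$. Hence

$$[\omega^j]\Lambda=\mathcal C(\nu_j,\xi_j)\,\mathcal A(\nu_{j-1},\xi_{j-1})\cdots\mathcal A(\nu_1,\xi_1)\,\mathcal B(\nu_0,\xi_0).\tag{3.8}$$

If $T=0$, this product is read as zero. For $0\le a\le s$, define by interpolation on $\Gamma\times\Gamma$

$$\mathcal A_a=\frac{[\nu^a\xi^1]\mathcal A}{\eta\gamma_a},\qquad \mathcal B_a=\frac{[\nu^a\xi^1]\mathcal B}{\eta\gamma_a},\qquad \mathcal C_a=\frac{[\nu^a\xi^0]\mathcal C}{\gamma_a}.$$

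Since $[\xi^1]$ annihilates constants, every $\mathcal A_a$ is strictly lower triangular.

*Comparison of coefficients.* Let $a_0,\dots,a_j\in\{0,\dots,s\}$ have sum $\bar a$. Apply to the matrix in (3.7) the functional

$$\frac1{\eta^j\gamma_{a_0}\cdots\gamma_{a_j}}\,\big[\omega^j\,\xi_0^1\cdots\xi_{j-1}^1\xi_j^0\,\nu_0^{a_0}\cdots\nu_j^{a_j}\big].$$

By (3.5) and $|\gamma_a|^{-1}\le\beta$, its norm is at most

$$\eta^{-j}\,\beta^{j+1}\,\beta^{2j+1}\,\beta^{3j+1}\,\beta^{2\bar a+j+1}.$$

By (3.8), it sends $\Lambda$ to $\mathcal C_{a_j}\mathcal A_{a_{j-1}}\cdots\mathcal A_{a_1}\mathcal B_{a_0}$.

The polynomial $e_j^T\Psi e_0$ has degree at most $L$ in each $\nu_i$ and $\xi_i$, and at most $2L<\beta/2$ in $\omega$. So interpolation is exact for it. Only the terms of (3.3) with $j$ factors $S$ have total degree $j$ in the $\xi_i$. Moreover, $S$ is tridiagonal with subdiagonal entries $\eta\omega\xi_i$. The functional therefore sends $e_j^T\Psi e_0$ to 1 if $\bar a=j\le L$, and to 0 otherwise.

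Let $\chi$ be 1 if $\bar a=j$ and 0 otherwise. We conclude that, for every $j\ge1$,

$$\big|\mathcal C_{a_j}\mathcal A_{a_{j-1}}\cdots\mathcal A_{a_1}\mathcal B_{a_0}-\chi I_d\big|\le2\delta\,\beta^{8j+2\bar a+6}\,\eta^{-j}.\tag{3.9}$$

Indeed, for $j\le L$ this holds without the factor 2. For $L<j\le j_0$ the product alone is at most half the right side. For $j>j_0$ the product vanishes, since it has at least $T$ strictly triangular factors. In the last two cases $\chi\le1\le\delta\eta^{-j}$ by (3.1).

*The determinant.* Form a block row $\mathcal X\in\mathbb R^{T\times2ds}$ and a block column $\mathcal Y\in\mathbb R^{2ds\times T}$ with blocks

$$\mathcal X_i=\mathcal B_i,\quad \mathcal X_{s+i}=\mathcal A_0^{i-1}\mathcal B_0,\qquad \mathcal Y_i=\mathcal C_0\mathcal A_0^{i-1},\quad \mathcal Y_{s+i}=\mathcal C_i\qquad(1\le i\le s).$$

Give a factor with subscript $a$ the weight $a-1$. Then $\chi=1$ exactly when the total weight is $-1$. The four blocks just defined have weights $i-1$, $-i$, $-i$ and $i-1$, respectively, and $\mathcal A_1$ has weight 0. So for every $l\ge0$, the product $\mathcal Y_{i'}\mathcal A_1^l\mathcal X_i$ has $\chi=1$ exactly when $i=i'$.

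Let $b_i$ and $b_i'$ count the factors $\mathcal A_0$ in $\mathcal X_i$ and $\mathcal Y_i$. Then

$$d\sum_{i=1}^{2s}(b_i+b_i'+1)=ds(s+1)=q.\tag{3.10}$$

The product $\mathcal Y_{i'}\mathcal A_1^l\mathcal X_i$ has $j=b'_{i'}+l+b_i+1$ and $\bar a\le2s+l$. With $r=\eta/(2\beta^{10})$, the right side of (3.9) is thus at most $2\delta\beta^{4s+6}(2r)^{-j}$. Consider the matrix polynomial

$$\Delta(t)=I-(1-t)\,\mathcal Y(I-t\mathcal A_1)^{-1}\mathcal X.$$

For $|t|<1$ it equals $(1-t)\sum_{l\ge0}t^l(I-\mathcal Y\mathcal A_1^l\mathcal X)$. On $|t|=r$, the entries of its $(i',i)$ block therefore have modulus at most $4\delta\beta^{4s+6}r^{-(b'_{i'}+b_i+1)}$. Expanding the determinant and using (3.10) gives

$$|\det\Delta(t)|\le(8ds\,\delta\beta^{4s+6})^{2ds}\,r^{-q}\qquad(|t|=r).\tag{3.11}$$

Since $\mathcal A_1$ is nilpotent, $\det(I-t\mathcal A_1)=1$, and so

$$\det\Delta(t)=\det\big(I_T-t\mathcal A_1-(1-t)\mathcal X\mathcal Y\big).$$

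This is a polynomial of degree at most $T$, and it equals 1 at $t=1$. The maximum principle for $t^{-T}\det\Delta(t)$ on $|t|\ge r$ shows that the right side of (3.11) is at least $r^T$. That is,

$$8ds\,\delta\beta^{4s+6}\ge r^{\alpha}.$$

But $8ds<\beta$, $r>\rho^2\beta^{-11}$ and $4s+7\le11\alpha$. Hence $\delta>\rho^{2\alpha}\beta^{-22\alpha}=\delta$, a contradiction. $\square$

## 4. A Lower Bound for Arbitrary Methods

A general method may submit vectors that are not of the form (3.6). We hide $S$ by an isometry, following the idea of [11] and [3], with the additional requirement that the isometry respect the known matrix $K$. The extra directions then become random and can be projected away.

**Theorem 3** *Let $d\ge1$ and $T\ge0$. There are integers $p_0$ and $p_1$, depending only on $d$ and $T$, such that the following hold for every $0<\rho\le1/2$.*

*(a) If $\min(k,p)\ge p_0$, then for every deterministic refinement method with $T$ calls there is a problem in $\mathcal D(\rho)$ of these dimensions, with $S$ nonsingular, on which*

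$$\|X_M-X_{SVD}\|\ge\left(\frac{\rho}{(135(T+d))^{24}}\right)^{1+\sqrt{1+4T/d}}.\tag{4.1}$$

*With $s$ and $q$ as in Section 3, one may take $p_0=O(ds^3\log^3q)$.*

*(b) If $\min(k,p)\ge p_1$, then for every randomized refinement method with $T$ calls there is such a problem on which (4.1) holds with probability at least $9/10$.*

**Proof:** *The spaces.* Let $h$ be the order of $K_*$, and put

$$b=2T+2d+dL(L+1),\qquad w=\max\{b,\,20h(T+d)\}.$$

Let $\mathcal H=\mathbb R^{h\times w}$ with the Frobenius inner product. Let $\hat K$ and $\hat S$ be left multiplication by $K_*$ and $S_*$. Let $\hat F$ have the columns $\hat f_c=f_{*c}e_1^T$, where $f_{*c}$ is column $c$ of $F_*$ and $e_1$ is the first unit vector of $\mathbb R^w$.

In case (a), choose a $\hat K$-invariant subspace of $\mathcal H$ that contains the $\hat f_c$ and meets each eigenspace in dimension $b$. Its dimension is $p_0=(L+1)b$. In case (b), choose all of $\mathcal H$, of dimension $p_1=hw$. For now let $k=p$ be the dimension of the chosen subspace. In an orthonormal basis of it ending with $\hat f_1,\dots,\hat f_d$, the restriction of $\hat K$ is a matrix $K$, and $\hat F$ becomes $F=[0\ \ I_d]^T$. This fixes $R_{11}$ and $R_{12}$ in (3.2).

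Call a linear isometry $U:\mathbb R^p\to\mathcal H$ an *embedding* if $UK=\hat KU$ and $UF=\hat F$. Each embedding gives a problem (3.2) with $S=U^T\hat SU$, and

$$\hat SUx=Uy\quad\text{implies}\quad Sx=y.\tag{4.2}$$

*Answering the calls.* We build $U$ as the method runs. Its current domain $\mathcal V$ is always $K$-invariant. Initially it is the smallest such subspace containing the columns of $F$, on which all embeddings agree. A subscript $\nu$ denotes the component in the eigenspace for $\nu$. There are two ways to extend $U$.

(i) To bring $u$ into the domain, draw a new standard Gaussian $g\in\mathcal H$. For each $\nu$ with $u_\nu\notin\mathcal V$, map the normalized part of $u_\nu$ orthogonal to $\mathcal V$ to the normalized part of $g_\nu$ orthogonal to $U\mathcal V$. The latter part is almost surely nonzero.

(ii) To bring $\hat y$ into the range, consider each $\nu$ with $\hat y_\nu\notin U\mathcal V$. Choose a uniformly random unit vector orthogonal to $\mathcal V$ in the $\nu$-eigenspace of $K$. Map it to the normalized part of $\hat y_\nu$ orthogonal to $U\mathcal V$.

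When the method submits $u_l$, apply (i) to it. Then apply (ii) to $\hat y_l=\hat S^{\pm1}Uu_l$, with the requested sign, and answer $U^{-1}\hat y_l$. When the method stops, apply (i) to the $d$ columns of $\Xi_M$. Next apply (ii) to the results of the $dL(L+1)$ products in the scheme that computes $\Psi(\hat K,\hat S)\hat F$. At most $b$ dimensions of each eigenspace are used, so every extension is possible. Finally, complete $U$ to an embedding uniformly at random.

By (4.2), all the answers are correct for $S=U^T\hat SU$. Applying (4.2) to each product of the last scheme in turn also gives

$$U\Psi(K,S)F=\Psi(\hat K,\hat S)\hat F.\tag{4.3}$$

*Removing the random directions.* The rows of the $T+d$ Gaussian matrices span a uniformly distributed subspace of $\mathbb R^w$ of dimension at most $w/20$. By Markov's inequality, with probability at least $9/10$ the projection of $e_1$ onto it has squared norm at most $1/2$.

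On this event there is a vector $v\in\mathbb R^w$ with $e_1^Tv=1$, $\|v\|\le\sqrt2$, and $gv=0$ for each of the Gaussians. Define $\pi(Y)=Yv$ for $Y\in\mathcal H$. Then

$$\|\pi\|\le\sqrt2,\qquad\pi\hat K=K_*\pi,\qquad\pi\hat S=S_*\pi,\qquad\pi\hat F=F_*,\qquad \pi g_\nu=0.$$

By construction, $Uu_l$ is a linear combination of eigencomponents of the $\hat f_c$, the Gaussians, and the $\hat y_{l'}$ with $l'<l$. Hence the vectors $\pi Uu_l$ and $\pi\hat y_l$ satisfy (3.6) for $(K_*,S_*,F_*)$. In the same way, $\pi U\Xi_M$ is the output of a linear scheme with $T$ calls. This scheme depends on the run, but Theorem 2 applies to all schemes. With (4.3), (3.4) and (3.1), we obtain

$$\delta<\|\pi U(\Xi_M-\Psi(K,S)F)\|\le\sqrt2\,\big(\|X_M-X_{SVD}\|+\delta/\beta^2\big).$$

Therefore $\|X_M-X_{SVD}\|\ge\delta/2\ge(\rho/\beta^{12})^{2\alpha}$.

Now $q\le3(T+d)$, so $\beta\le(135(T+d))^2$. Also $2\alpha\le1+\sqrt{1+4T/d}$, because the left side is linear in $T$, the right side is concave, and they agree at $T=ds(s-1)$ and $T=ds(s+1)$. This gives (4.1) on the event above.

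*Choosing the problem.* In case (a), fix any outcome in that event. On the resulting problem the deterministic method receives the same answers and returns the same $X_M$.

In case (b), embeddings are bijective. Suppose one is drawn uniformly in advance. Conditional on its values on the part revealed so far, it is a uniform isometry between the remaining parts of corresponding eigenspaces. So revealing it, or its inverse, on a new direction has exactly the law of (i) or (ii). Our construction thus has the same distribution as running the method on a uniform $U$ independent of the method's random numbers. By averaging, some fixed $U$ gives (4.1) with probability at least $9/10$.

For larger $k$ or $p$, prepend a diagonal block $I$ to $R_{11}$ or $(\rho/2)I$ to $R_{22}$, and pad $R_{12}$ with zeros. The problem stays in $\mathcal D(\rho)$, and $X_{SVD}$ only gains zero rows. Each call to the enlarged problem is simulated by one call to the original. Zero rows may be appended to $[A\ B]$ to obtain any $m\ge n+d$. $\square$

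## 5. Performance Analysis of Refinement Methods

The exponent in (4.1) equals $2s$ at $T=ds(s-1)$, which is the number of calls in Theorem 1. This leads to the exact count.

**Corollary 1** *Fix $d\ge1$ and $s\ge2$, and let $k$ and $p$ be sufficiently large. The least number of calls with which a refinement method has error $O(\rho^{2s})$ uniformly on $\mathcal D(\rho)$, as $\rho\to0$, is $ds(s-1)$. This also holds for randomized methods required to succeed with probability $1/2$ on each problem. For deterministic methods, the threshold on $k$ and $p$ is $O(ds^3\log^3(ds))$.*

**Proof:** Theorem 1 gives sufficiency. With $T=ds(s-1)-1$, the exponent in (4.1) is less than $2s$, and the dimensions do not depend on $\rho$. $\square$

Since (4.1) is explicit in $\rho$, it also applies at a fixed noise level.

**Corollary 2** *Fix $d$ and $0<\rho\le1/2$. Let $T(\varepsilon)$ be the least number of calls that suffices for error at most $\varepsilon$ on $\mathcal D(\rho)$ in all dimensions, either deterministically or with probability $1/2$. There are $c_1,c_2>0$, depending on $d$ and $\rho$, such that for small $\varepsilon$*

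$$c_1\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^2\le T(\varepsilon)\le c_2\log^2(1/\varepsilon).$$

**Proof:** The upper bound follows from Theorem 1, since $2\rho^2\le1/2$. Taking logarithms in (4.1) gives $\log(1/\varepsilon)=O(\sqrt T\log T)$ for $T=T(\varepsilon)$. The upper bound shows that $\log T=O(\log\log(1/\varepsilon))$. $\square$

We now return to TLS-QR. By (2.1), the angle between the ranges of $P_0$ and $P$ is $O(\rho^2)$. Each inverse iteration costs $p$ calls and multiplies the tangent of the angle by at most $\rho^2$. Table 5.1 compares the resulting counts.

| Error bound | TLS-QR | TLS-SERIES (optimal for large $k$ and $p$) |
|---|---|---|
| $O(\rho^2)$ | $0$ | $0$ |
| $O(\rho^4)$ | $p$ | $2d$ |
| $O(\rho^6)$ | $2p$ | $6d$ |
| $O(\rho^{2s})$ | $p(s-1)$ | $ds(s-1)$ |

Table 5.1: Calls sufficient for a given order of accuracy on $\mathcal D(\rho)$.

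Thus the block size $p$ in TLS-QR can be replaced by $ds$, and in large dimensions by nothing smaller. The quadratic growth comes from the need for one particular projection, the one that gives the minimum norm solution. Merely to find a nonzero vector within angle $O(\rho^{2s})$ of the range of $P$, it is enough to apply $H^{-1}$ to a null vector of $H_0$ a total of $s-1$ times.

The hard problems (3.2) are otherwise well behaved. They have $\|X_{SVD}\|<1$ and $R_{11}^{-1}R_{12}=\frac12I$. The condition number of $R_{11}$ is at most $(\min\Gamma)^{-1/2}\le2(L+1)$.

Ordinary column pivoting also selects their first $k$ columns. To see this, suppose that only such columns have been selected so far. If column $i\le k$ has residual norm $t_i$, then column $k+i$ has squared residual norm $t_i^2/4+S_{ii}$. Here $S_{ii}\le1/16$, while $t_i^2\ge4/5$ until column $i$ is selected.

## 6. Conclusions

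We have determined the worst-case cost of refining a QR-based TLS solution when $R_{22}$ is used only through products and solves with $R_{22}^TR_{22}$, and the rank and nullity are large. Error $O(\rho^{2s})$ on $\mathcal D(\rho)$ takes exactly $ds(s-1)$ calls. The truncated perturbation series attains this count, and solves, adaptivity and randomization cannot lower it. At fixed $\rho$ and $d$, the squared logarithm that arises from nested iterations is necessary in a dimension-free bound, up to a factor $(\log\log(1/\varepsilon))^2$.

Some condition on the dimensions is unavoidable, since $p$ calls reveal all of $S$. We have not determined the smallest dimensions in which the count is exact, and our threshold for randomized methods is much larger than the polynomial one for deterministic methods. The lower bound does not apply to algorithms that read the entries of $R_{22}$, such as a full SVD, and rounding errors have not been analyzed.

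## Bibliography

[1] Z. Allen-Zhu and Y. Li. Faster principal component regression and stable matrix Chebyshev approximation. In *Proc. ICML*, 2017.

[2] T.F. Chan and P.C. Hansen. Computing truncated singular value decomposition least squares solutions by rank revealing QR-factorizations. *SIAM J. Sci. Stat. Comput.*, 11:519–530, 1990.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

[4] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[5] R.D. Fierro and J.R. Bunch. Orthogonal projection and total least squares. IMA Preprint Series #991, 1992.

[6] R. Frostig, C. Musco, C. Musco, and A. Sidford. Principal component projection without principal component analysis. In *Proc. ICML*, 2016.

[7] G.H. Golub and C.F. Van Loan. An analysis of the total least squares problem. *SIAM J. Numer. Anal.*, 17:883–893, 1980.

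[8] B.L. Ho and R.E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14:545–548, 1966.

[9] Y. Jin and A. Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. arXiv:1910.06517, 2019.

[10] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[11] A.S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[12] N. Nisan. Lower bounds for non-commutative computation. In *Proc. 23rd ACM STOC*, pages 410–418, 1991.

[13] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
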